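# THE PRICE OF AN UNCERTAIN NOISE SCALE IN FIXED-BATCH HEAVY-TAILED ESTIMATION AND DECENTRALIZED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Corrected robust estimators allow fixed-batch optimization under noise with a bounded $p$-th moment, $p\in(1,2)$, but their best radius depends on the noise scale $\sigma$. We determine what is lost when $\sigma$ is known only within a factor $\rho$ and errors are measured relative to $\sigma$. For batch size $N\ge3$ and sufficiently small bias, the minimax mean squared error (MSE) grows by the factor $\Lambda=\rho^{2-p}/D_*^{2(2-p)/p}$, up to constants depending only on $p$. Here $D_*\le\min\{N,\log(e\rho)\}$ is explicit. For fixed $N$ and $\rho$, we also find the exact constant as the bias tends to zero. We then prove a matching optimization bound for the decentralized method CRAFT, on a fixed network, without direction clipping, and under a scale-relative squared-gradient criterion. Its best translation-equivariant memoryless estimator and best tuning need $\Theta(\Lambda\varepsilon^{-(3p-2)/(p-1)})$ samples per agent. One extra scalar of memory per agent removes $\Lambda$. Both versions use $O(\varepsilon^{-2})$ communication rounds, improving the earlier $O(\varepsilon^{-(5p-4)/(2(p-1))})$ guarantee.

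## 1 INTRODUCTION

Local updates save communication in decentralized learning, but each update must estimate a gradient from few samples. When the noise has infinite variance, a small bias forces a large MSE. Anonymous (2027), cited below as [A], determined the order of this trade-off. Their estimator moves a median toward the sample mean by at most a radius $\kappa$. Their method, CRAFT, passes these estimates through a linear filter and a gradient tracker.

That trade-off concerns one known scale. A radius large enough to control bias under strong noise admits outliers that dominate the MSE under weak noise. A better estimator might infer the scale from its batch, although a small batch often contains no outlier at all. We therefore ask: *how much can any fixed-batch estimator adapt to the noise scale, and what does the remaining loss cost in optimization?*

**Contributions.** Throughout, $p\in(1,2)$ and the scale lies in a known interval of ratio $\rho$.

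1. **A lower bound under an uncertain scale.** In the low-bias range (3), every estimator pays a factor of order $\Lambda$ in scale-relative MSE (Theorem 1).
2. **A matching estimator and an exact constant.** For $N\ge3$, reweighting the largest residuals attains this bound in every dimension (Theorem 2). For fixed $N,\rho$ and vanishing bias, a power-law correction attains the exact constant (Theorem 3). At $p=3/2$, the clipped correction has at least $2.59$ times the optimal MSE in this limit, even when the scale is known.
3. **Fewer rounds without a tuned radius.** Under the assumptions of [A], a running radius gives a squared-gradient guarantee with a fixed batch and $O(\varepsilon^{-2})$ rounds (Theorem 4).
4. **An optimization lower bound.** For unclipped CRAFT with a translation-equivariant memoryless estimator, the sample cost of the scale-relative guarantee (8) grows by the same factor $\Lambda$ in the low-bias range (Theorem 5). This covers every stepsize, filter weight, and local period.

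**Related work.** The closest results are Theorems 1–3 and Corollary 2 of [A]. Their lower bound is a two-point argument in the style of Derumigny & Schmidt-Hieber (2023). We follow Carmon & Hinder (2024) in measuring adaptation through an uncertainty ratio. Devroye et al. (2016) study deviation bounds with partially known variance, and van Parys & Zwart (2026) obtain sharp deviation constants. Those criteria do not constrain bias.

Our lower bound combines the inequality of Bhattacharyya (1946) with polynomial extrapolation. The use of Chebyshev weights to cancel the bias of rare events comes from support-size estimation (Wu & Yang, 2019). Moment bounds for medians appear in Larsen et al. (2021), Aden-Ali et al. (2026), and [A]. Clipping at the largest value seen so far is an idea of Cutkosky (2019). We apply it to mean–median discrepancies and bound its squared conditional bias. Section 5 compares the optimization guarantees.

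## 2 PROBLEM SETTING

There are $n$ agents, who minimize $f=n^{-1}\sum_if_i$ on $\mathbb R^d$ from a common point $x_0$. Matrices have one row per agent, and $G(X)$ stacks the local gradients. Put
$$J=\mathbf 1\mathbf 1^\top/n,\quad \Pi=I-J,\quad \|X\|_n=\|X\|_F/\sqrt n,\quad \gamma=\frac{p-1}p,\quad \nu=1-2\gamma=\frac{2-p}p.$$
Constants hidden by $\lesssim$ and $\asymp$ depend only on the displayed subscripts.

### 2.1 Assumptions

**Assumption 1 (Smoothness).** *Each $\nabla f_i$ is $L$-Lipschitz, and $\Delta_0:=f(x_0)-\inf f<\infty$.*

**Assumption 2 (Noise).** *Given the history, the $N$ samples in an agent's batch are independent, have mean $\nabla f_i(x)$ at the query point $x$, and have central $p$-th moment at most $\sigma^p$.*

**Assumption 3 (Mixing).** *The mixing matrix $W$ is doubly stochastic, and $\lambda:=\|W-J\|_2<1$.*

### 2.2 Fixed batch and uncertain scale

Let $\mathcal P_\sigma$ contain the laws on $\mathbb R^d$ with $\mathbb E\|V-\mu\|^p\le\sigma^p$, where $\mu=\mathbb EV$. An estimator $\hat\mu$ is an integrable function of $N$ i.i.d. samples and independent auxiliary randomness. Define
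$$B_\sigma=\sup_{\mathcal P_\sigma}\|\mathbb E\hat\mu-\mu\|,\qquad Q_\sigma=\sup_{\mathcal P_\sigma}\mathbb E\|\hat\mu-\mu\|^2 .$$
Normalize the possible scales to $[1/\rho,1]$, with $1\le\rho<\infty$. We study
$$\mathcal Q_N(\beta,\rho)=\inf_{\hat\mu}\Big\{\sup_{\sigma\in[1/\rho,1]}\frac{Q_\sigma}{\sigma^2}\ :\ B_\sigma\le\beta\sigma\ \text{ for all }\sigma\in[1/\rho,1]\Big\}.$$

The estimator of [A] is $Z_\kappa=R+\mathrm{clip}_\kappa(U-R)$. Here $R$ is the coordinatewise median of three block means, $U$ is their average, and $\mathrm{clip}_\kappa$ projects onto the ball of radius $\kappa$. At most two samples are discarded to make the blocks equal. For $N\ge3$, Lemmas 3–4 and equation (26) of [A] give
$$\mathbb E\|R-\mu\|^2\lesssim\sigma^2N^{-2\gamma},\qquad \mathbb E\|U-R\|^p\lesssim_p\sigma^pN^{1-p},\tag{1}$$
$$B_\sigma(Z_\kappa)\lesssim_p\sigma^p(N\kappa)^{1-p},\qquad Q_\sigma(Z_\kappa)\lesssim_p\sigma^2N^{-2\gamma}+\sigma^p(N\kappa)^{2-p}/N.\tag{2}$$
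These bounds also hold conditionally under Assumption 2.

## 3 FIXED-BATCH ESTIMATION UNDER AN UNCERTAIN SCALE

Define
$$t=\beta^{-1/\gamma}/N,\qquad S=\beta^2t=(tN)^\nu/N .$$
Roughly, $t$ is the number of batches whose pooled mean has error $\beta\sigma$. For $t\ge1$ and $N\ge3$, Corollary 2 of [A] states that $\mathcal Q_N(\beta,1)\asymp_pS$.

We work in the low-bias range
$$t\ge C_0\min\{N,\log(e\rho)\},\tag{3}$$
where $C_0$ is a sufficiently large constant depending only on $p$. For a fixed batch, (3) holds for every $\rho$ once $\beta\le(C_0N^2)^{-\gamma}$. Set
$$D_*=\min\{D\in\{1,\dots,N\}: D=N\text{ or }(t/D)^D\ge\rho\},\qquad \Lambda=\rho^{2-p}D_*^{-2\nu}.$$

**Theorem 1 (Lower bound).** *For all $N,d\ge1$, condition (3) implies $\mathcal Q_N(\beta,\rho)\gtrsim_pS\Lambda$.*

The proof, in Appendix A, is a dichotomy. An estimator that responds to a single large outlier has large relative MSE at the smallest scale. An estimator that does not must compensate with very large responses to multiple outliers, and so has large MSE at the largest scale.

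**Rank-corrected estimator.** Let $N\ge12$, $1\le D\le N/4$, and $u_1\in(0,1)$. Split the batch as $N=N_0+N_1$, with $N_0\in[N/3,N/2]$ odd. Let $R_0$ be the coordinatewise median of the first part. Order the residuals $\tilde V_r=V_r-R_0$ of the second part by decreasing norm, breaking ties with independent uniform labels. Put
$$a=3u_1^{-1/p},\qquad\phi_a(v)=v-\mathrm{clip}_a(v),\qquad y_j=\frac1{u_1\sin^2\frac{j\pi}{2D+1}}-1 .$$
With $e_k$ the $k$-th elementary symmetric polynomial, define
$$\hat\mu=R_0+\frac1{N_1}\Big(\sum_r\tilde V_r-\sum_{k=0}^Dc_k\,\phi_a(\tilde V_{(k+1)})\Big),\qquad c_k=\frac{(-1)^ke_k(y_1,\dots,y_D)}{\binom{N_1-1}k}.\tag{4}$$
Since $c_0=1$, the largest residual is clipped. The next $D$ residuals estimate what the clipping removed.

**Theorem 2 (Matching upper bound).** *Let $N\ge3$, $d\ge1$, $\delta\in(0,1]$, and assume (3). A suitable estimator (4) or $Z_\kappa$ satisfies*
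$$B_\sigma\le\delta\beta\sigma,\qquad Q_\sigma\lesssim_{p,\delta}S\Lambda\sigma^2\qquad\text{for all }\sigma\in[1/\rho,1].$$
*Both estimators are translation equivariant. In particular, $\mathcal Q_N(\beta,\rho)\asymp_pS\Lambda$.*

See Appendix B. Tuning $Z_\kappa$ to the largest scale costs a factor $\rho^{2-p}$, which is optimal in order when $D_*$ is bounded. This includes bounded $N$, and also $\rho\le t$. When $N\ge\log(e\rho)$ and $t=C_0\log(e\rho)$, estimator (4) saves a factor of order $\log^{2\nu}(e\rho)$.

**Theorem 3 (Exact constant).** *For fixed $N\ge3$, $d\ge1$, and $\rho\ge1$,*
$$\lim_{\beta\downarrow0}\frac{\mathcal Q_N(\beta,\rho)}{S}=c_p^\star\,\rho^{2-p},\qquad c_p^\star=(2\gamma)^2\,\nu^{\nu/\gamma}.$$
*The limit is attained by correcting a median toward the sample mean with the map*
$$\mathrm{pow}_\kappa(v)=v\min\{1,(\kappa/\|v\|)^{1-p/2}\}.$$

At $p=3/2$ we have $c_p^\star=4/27$, whereas the constant of $Z_\kappa$ is at least $2/(3\sqrt3)$. Their ratio is $3\sqrt3/2$. Appendix C proves both claims.

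## 4 FILTERED TRACKING WITH A RUNNING RADIUS

We write CRAFT without direction clipping using a single time index. There are $T$ rounds of $H$ updates, and $K=TH$. Let $W_k=W$ if $H$ divides $k$, and $W_k=I$ otherwise. Starting from $X_0=\tilde X_0=\mathbf 1x_0^\top$ and $M_0=Y_0=0$, iterate
$$\begin{aligned}\tilde X_k&=X_{k-1}-\eta Y_{k-1}, & M_k&=(1-\theta)M_{k-1}+\theta Z_k,\\ X_k&=W_k\tilde X_k, & Y_k&=W_k(Y_{k-1}+M_k-M_{k-1}).\end{aligned}\tag{5}$$
Here $Z_k$ estimates $G(\tilde X_k)$ using $N$ fresh samples per agent. The output $\hat X$ is uniform on $X_0,\dots,X_{K-1}$, and $\hat x$ is a uniform row of $\hat X$.

**Memoryless queries.** A query rule is *memoryless* if every row of $Z_k$ is obtained by applying one fixed estimator to that agent's current batch, with fresh auxiliary randomness. The rule of [A] is memoryless and translation equivariant.

**Running radius.** Alternatively, each agent stores a scalar $\kappa$, reset to zero at the start of every round. At each query it returns $R+\mathrm{clip}_\kappa(U-R)$ and then sets
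$$\kappa\leftarrow\max\{\kappa,\|U-R\|\}.\tag{6}$$
This rule uses neither $p$ nor $\sigma$.

## 5 CONVERGENCE AND COMPLEXITY

Let $b_k$ be the conditional mean of $Z_k-G(\tilde X_k)$ given the pre-query history. Put
$$\bar b^2=\frac1K\sum_{k=1}^K\mathbb E\|b_k\|_n^2,\qquad \bar q=\frac1K\sum_{k=1}^K\mathbb E\|Z_k-G(\tilde X_k)\|_n^2.$$

**Theorem 4 (Finite-time convergence).** *Under Assumptions 1–3, take $\theta=1/(H+1)$ and $\eta=(1-\lambda)^2/(44LH)$. For all $T,H\ge1$ and every query rule with $\bar q<\infty$,*
$$\mathbb E\|\nabla f(\hat x)\|^2+L^2\mathbb E\|\Pi\hat X\|_n^2\lesssim\frac1{(1-\lambda)^2}\Big(\frac{L\Delta_0+\|G(X_0)\|_n^2}T+\bar b^2+\frac{\bar q}H\Big).\tag{7}$$
*For $N\ge3$, the running radius gives $\bar b^2+\bar q/H\lesssim_p\sigma^2(NH)^{-2\gamma}$.*

The local period is unrestricted here. The proof, in Appendix D, uses the fact that mixing perturbs the filter only once per round. This removes the condition $H^2\eta^2\le c\theta$ of [A].

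**The cost of memoryless queries.** Fix $L$, $d$, and the network, and take $x_0=0$. Let $\mathcal I_\sigma$ contain the instances satisfying Assumptions 1–3 with conditionally i.i.d. batches, $L\Delta_0\le\sigma^2$, and $\|G(X_0)\|_n^2\le2\sigma^2$. These classes are rescalings of one another. We require a single configuration to satisfy
$$\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2\sigma^2\quad\text{on }\mathcal I_\sigma,\text{ for every }\sigma\in[1/\rho,1].\tag{8}$$
Write $s_p=(3p-2)/(p-1)=2+1/\gamma$.

**Theorem 5 (Tight sample cost).** *Let $N\ge3$, set $\beta=\varepsilon$, and assume (3). Consider recursion (5) with any translation-equivariant memoryless query rule and any $\eta>0$, $\theta\in(0,1]$, $T,H\ge1$. Among the configurations satisfying (8),*
$$\min NTH\ \asymp_{p,n,\lambda}\ \Lambda\,\varepsilon^{-s_p}.$$
*The running radius satisfies (8) with $NTH\lesssim_{p,\lambda}\varepsilon^{-s_p}$. Both upper bounds use $T\lesssim_\lambda\varepsilon^{-2}$ rounds.*

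See Appendix E. This lower bound concerns recursion (5) and the squared criterion. It does not cover normalized or direction-clipped methods.

**Comparison with related guarantees.** Table 1 fixes all parameters except $\varepsilon$, including $\sigma$. Every row uses $O(\varepsilon^{-s_p})$ samples per agent, up to logarithms.

*Table 1: Sufficient communication for accuracy $\varepsilon$.*

| Method | Batch | Gradient moment | Rounds |
|---|---|---|---|
| DNSGD (Wang et al., 2026) | $\Theta(\varepsilon^{-1/\gamma})$ | first | $\tilde O(\varepsilon^{-2})$ |
| Clipped DSGD (Armacki et al., 2026) | 1 | second | $\tilde O(\varepsilon^{-s_p})$ |
| Unclipped CRAFT [A] | fixed | second | $O(\varepsilon^{-(5p-4)/(2(p-1))})$ |
| Theorem 4 | fixed | second | $O(\varepsilon^{-2})$ |

The last row matches, in $\varepsilon$, the sample and communication lower bounds collected by Wang et al. (2026). The first two rows also have a speedup in $n$, using independence across agents, which we do not assume.

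## 6 DISCUSSION AND CONCLUSION

At low bias, the best use of a single batch improves on a conservatively tuned radius by at most a polylogarithmic factor in $\rho$. The remaining polynomial loss carries over to unclipped CRAFT under (8), however it is tuned. Remembering one discrepancy per agent removes the loss. We have not characterized the frontier outside (3) or optimized the dependence on the network. Choosing $H$ for a prescribed accuracy still requires $p$.

## REFERENCES

I. Aden-Ali, Y. Cherapanamjeri, M. M. Høgsgaard, K. G. Larsen, and N. Zhivotovskiy. Phase transitions in heavy-tailed mean estimation under $\ell_p$ norms. arXiv:2611.20176, 2026.

[A] Anonymous. Decentralized nonconvex optimization under heavy-tailed noise with fixed-batch local updates. Submission to *ICLR*, 2027.

A. Armacki, H. Cai, and A. H. Sayed. Decentralized SGD under heavy-tailed noise: Optimal convergence rates and the role of gradient clipping. arXiv:2610.10527, 2026.

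A. Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. *Sankhyā*, 1946.

Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. *COLT*, 2024.

A. Cutkosky. Artificial constraints and hints for unbounded online learning. *COLT*, 2019.

A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *Annals of Statistics*, 2023.

L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 2016.

K. G. Larsen, R. Pagh, and J. Tětek. CountSketches, feature hashing and the median of three. *ICML*, 2021.

B. P. G. van Parys and B. Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899, 2026.

M. Wang, Z. Liu, and L. Luo. Near-optimal decentralized stochastic nonconvex optimization with heavy-tailed noise. arXiv:2601.11435, 2026.

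Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

## A THE ESTIMATION LOWER BOUND

For $C_0\ge4$, condition (3) implies
$$D_*\le\min\{N,\log(e\rho)\},\qquad t/D_*\ge C_0,\qquad D_*^2\le\rho,\qquad\Lambda\ge1.\tag{9}$$
Indeed, if $N>\log(e\rho)$, then $D=\lfloor\log(e\rho)\rfloor$ satisfies $(t/D)^D\ge e^D\ge\rho$. This proves the first two claims. If $D_*\ge2$, minimality gives $\rho>4^{D_*-1}\ge D_*^2$. Finally, $\Lambda=(\rho^p/D_*^2)^\nu$.

### A.1 A variance inequality

Fix a unit vector $\mathbf e$ and $a>0$, and let $P_u=(1-u)\delta_0+u\delta_{a\mathbf e}$. Its central $p$-th moment is at most $a^p(u+u^p)\le2ua^p$. Let $\psi(u)$ and $v(u)$ be the mean and variance of $\langle\hat\mu,\mathbf e\rangle/a$ under $P_u$. Conditioning on the samples shows that $\psi$ is a polynomial of degree at most $N$.

**Lemma 1.** *For $0<u\le1/2$, we have $v(u)\ge\psi'(u)^2u(1-u)/N$. Let $D\ge4Nu$ be an integer and let $\psi_D$ be the degree-$D$ Taylor polynomial of $\psi$ at $u$. Then $\tau:=\max_{[0,u]}|\psi'-\psi_D'|$ satisfies*
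$$\tau^2\le\frac{2Nv(u)}u\Big(\frac{4eNu}D\Big)^D.$$

*Proof.* Put $\chi_r=(\mathbf 1\{V_r\ne0\}-u)/(u(1-u))$. The likelihood ratio of $P_{u+x}^{\otimes N}$ to $P_u^{\otimes N}$ is $\prod_r(1+x\chi_r)$. Hence the $k$-th Taylor coefficient $m_k$ of $\psi$ is the expectation of $e_k(\chi)\langle\hat\mu,\mathbf e\rangle/a$.

For $k\ge1$, the variables $e_k(\chi)$ are centered and orthogonal, with second moments $\binom Nk(u(1-u))^{-k}$. Bessel's inequality gives the Bhattacharyya bound
$$v(u)\ge\sum_{k=1}^Nm_k^2\,(u(1-u))^k\Big/\binom Nk .$$
Its first term is the first claim. For the second, $u\tau\le\sum_{k>D}k|m_k|u^k$. With $z=2Nu$, Cauchy–Schwarz yields
$$u^2\tau^2\le v(u)\sum_{k>D}\frac{k^2z^k}{k!}\le v(u)\,z\sum_{j\ge D}\frac{(2z)^j}{j!}\le v(u)\,z\Big(\frac{2ez}D\Big)^D .$$
The last step uses $2z\le D$. □

### A.2 Proof of Theorem 1

Consider any estimator meeting the bias constraints. Set
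$$D=D_*,\qquad A=400^{1/\gamma},\qquad u_*=\frac{AD^2}{2tN},\qquad a=(2u_*)^{-1/p},$$
and take $C_0\ge(2eA)^{1/(p-1)}$. By (9), $u_*\le1/2$ and $D\ge4Nu_*$. Moreover $P_u\in\mathcal P_\sigma$ whenever $\sigma^p\ge u/u_*$, and
$$\rho^{2-p}a^2u_*/N=\tfrac12A^{-\nu}S\Lambda.\tag{10}$$
Define $\psi_D$ and $\tau$ by Lemma 1 at $u_*$. We consider two cases.

(i) Suppose $\tau>1/100$. Then $D<N$, so $(t/D)^D\ge\rho$. Also
$$4eNu_*/D=2eAD/t\le(t/D)^{-(2-p)}.$$
Lemma 1 therefore gives
$$Q_1\ge a^2v(u_*)\ge10^{-4}\rho^{2-p}a^2u_*/(2N).$$

(ii) Suppose $\tau\le1/100$. Let $g(u)=(\psi(u)-\psi(0))/u-1$. For $u\in[u_*/D^2,u_*]$, the scale $\sigma=(u/u_*)^{1/p}$ lies in $[1/\rho,1]$ by (9). The bias constraints at $P_0$ and $P_u$ give
$$|g(u)|\le\frac{2\beta\sigma}{au}=4\beta(2u)^{-\gamma}\le4A^{-\gamma}=\frac1{100}.$$

Define $g_D$ in the same way from $\psi_D$. It is a polynomial of degree at most $D-1$, and $|g-g_D|\le\tau$ on $(0,u_*]$. Thus $|g_D|\le2/100$ on $[u_*/D^2,u_*]$.

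Chebyshev's extremal inequality says that a degree-$k$ polynomial bounded by $1$ on $[-1,1]$ is bounded by $(|x|+\sqrt{x^2-1})^k$ for $|x|\ge1$. For $D\ge2$, extending our interval to $[0,u_*]$ therefore costs at most the factor $(\frac{D+1}{D-1})^{D-1}\le e^2$. For $D=1$, $g_D$ is constant. In both cases,
$$|g|\le(2e^2+1)/100<1/6\quad\text{on }(0,u_*].$$

Put $u_0=u_*\rho^{-p}$. Then $\psi(u_0)-\psi(u_0/2)\ge u_0/4$, so $\psi'(u)\ge1/2$ at some $u\in(u_0/2,u_0)$. Since $P_u\in\mathcal P_{1/\rho}$, Lemma 1 gives
$$\rho^2Q_{1/\rho}\ge\rho^2a^2v(u)\ge\rho^{2-p}a^2u_*/(16N).$$

In either case, (10) completes the proof. □

## B THE RANK-CORRECTED ESTIMATOR

Write $\|V\|_{L_q}=(\mathbb E\|V\|^q)^{1/q}$. We use the elementary bounds $\|\phi_a(v)\|\le a^{1-p}\|v\|^p$ and $\|\mathrm{clip}_a(v)\|^2\le a^{2-p}\|v\|^p$.

### B.1 Medians and trimmed sums

**Lemma 2.** *Let $R_0$ be the coordinatewise median of an odd number $m\ge3$ of i.i.d. samples from a law in $\mathcal P_\sigma$. Then $\|R_0-\mu\|_{L_2}\le2\sigma$. If $\Pr(\|V-\mu\|>x)\le u\le1$, then $\Pr(\|R_0-\mu\|>2x)\le(16u)^{m/4}$.*

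*Proof.* Take $\mu=0$. In each coordinate, at least $(m+1)/2$ samples are at least as large as the median in absolute value. Summing over pairs and coordinates, and applying Cauchy–Schwarz, gives
$$\binom{(m+1)/2}2\|R_0\|^2\le\sum_{r<r'}\|V_r\|\|V_{r'}\|.$$
Taking expectations proves the first claim.

If at most $m/4$ samples have norm above $x$, then in each coordinate at least $m/4$ of the others dominate the median. Hence $(m/4)\|R_0\|^2\le mx^2$. The exceptional event has probability at most $2^mu^{m/4}$. □

**Lemma 3.** *Let $V_1,\dots,V_m$, $m\ge2$, be i.i.d. with $\|V_1\|_{L_p}\le s$. Order them by decreasing norm. Then*
$$\Big\|\sum_{r\ge2}V_{(r)}-m\mathbb EV_1\Big\|_{L_2}\le4sm^{1/p},\qquad\|V_{(2)}\|_{L_2}\le2sm^{1/p}.$$

*Proof.* Put $x=sm^{1/p}$. The first vector equals
$$\sum_r\big(\mathrm{clip}_xV_r-\mathbb E\,\mathrm{clip}_xV_1\big)-m\mathbb E\phi_x(V_1)-\mathrm{clip}_xV_{(1)}+\sum_{r\ge2}\phi_x(V_{(r)}).$$
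Each of the first three terms has $L_2$ norm at most $x$. Let $z_r=\|\phi_x(V_r)\|$. Since $z_{(r)}^2\le z_{(r)}z_{(1)}$,
$$\mathbb E\Big(\sum_{r\ge2}z_{(r)}\Big)^2\le\sum_{r\ne r'}\mathbb Ez_rz_{r'}\le(ms^px^{1-p})^2=x^2 .$$
This bounds the fourth term. The second claim follows from $\|V_{(2)}\|\le x+z_{(2)}$. □

### B.2 Proof of Theorem 2

Choose $A_1=A_1(p,\delta)\ge1$ as specified in Step 3. Then choose an integer $A_2\ge100$ such that
$$\frac{1+\log(48eA_1A_2)}{A_2}\le\frac{2-p}{100}.\tag{11}$$
If $D_*\le A_2$, use $Z_\kappa$ with $N\kappa$ a sufficiently large multiple of $(tN)^{1/p}$. The result follows from (2), because $\sigma^p\le\min\{\sigma,\rho^{2-p}\sigma^2\}$ and $N^{-2\gamma}\le S$.

Otherwise $N>100$. Put $D'=D_*-1$ and $x=t/D'\ge e$, so that $x^{D'}<\rho$. Use (4) with
$$D=\lfloor D'/A_2\rfloor\ge\frac{D'}{2A_2},\qquad u_1=\frac{D^2}{A_1tN}\le\frac1{16x}.$$

**Step 1: the weights.** The inequality $\sin\frac{j\pi}{2D+1}\ge\frac{2j}{3D}$ gives $0\le y_j\le9D^2/(4u_1j^2)$. Euler's product for $\sinh$ gives $e_k(1,2^{-2},3^{-2},\dots)=\pi^{2k}/(2k+1)!$. Since $(2k+1)!\ge4^k(k!)^2$, we obtain
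$$e_k(y)\le(6D^2/u_1)^k/(k!)^2.$$
Also $\binom{N_1-1}k\ge(N/4)^k/k!$ for $k\le D$, so $|c_k|\le(24A_1t)^k/k!$. By (11),
$$\Omega:=\sum_{k=0}^D|c_k|\le\Big(\frac{24eA_1t}D\Big)^D\le(48eA_1A_2x)^{D'/A_2}\le x^{(2-p)D'/100}.$$
In particular,
$$\Omega\le\rho^{(2-p)/100},\qquad\Omega\le(16u_1)^{-N/100}.\tag{12}$$

**Step 2: the bias polynomial.** The definition of $c_k$ gives
$$h(u):=\sum_{k=0}^Dc_k\binom{N_1-1}ku^k(1-u)^{N_1-1-k}=(1-u)^{N_1-1-D}F(u/u_1),$$
where $F(v)=\prod_{j=1}^D\big(1-v/\sin^2\frac{j\pi}{2D+1}\big)$. Comparing zeros and the value at zero shows that
$$F(\sin^2\varphi)=\frac{\sin((2D+1)\varphi)}{(2D+1)\sin\varphi}.$$
Hence $|h(u)|\le\min\{1,(A_1tNu)^{-1/2}\}$ on $[0,u_1]$. Because $1/\gamma>2$, integration yields
$$\Big(\int_0^{u_1}|h|^{1/\gamma}\Big)^\gamma\le(\nu A_1tN)^{-\gamma}.\tag{13}$$
On all of $[0,1]$ we have $|h|\le\Omega$.

**Step 3: the bias.** Condition on $R_0$. The residuals are i.i.d., with $L_p$ norm at most $s=\sigma+\|R_0-\mu\|$. Lemma 2 gives $\|s\|_{L_2}\le3\sigma$.

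Let $\Theta$ be the probability that an independent residual outranks $\tilde V_1$, given $\tilde V_1$ and its label. Random tie-breaking makes $\Theta$ uniform on $[0,1]$. Given $\tilde V_1$ and its label, the number of residuals that outrank it is $\mathrm{Binomial}(N_1-1,\Theta)$. By symmetry,
$$\mathbb E[\hat\mu-\mu\mid R_0]=-\mathbb E[\phi_a(\tilde V_1)h(\Theta)\mid R_0].$$

Let $\mathcal E=\{\|R_0-\mu\|>2u_1^{-1/p}\}$. Outside $\mathcal E$, Markov's inequality and $\sigma\le1$ give $\Pr(\|\tilde V_1\|>a\mid R_0)\le u_1$. Thus $\phi_a(\tilde V_1)\ne0$ implies $\Theta\le u_1$. Hölder's inequality and (13) then bound the conditional bias by $s(\nu A_1tN)^{-\gamma}$.

On $\mathcal E$, the conditional bias is at most $s\Omega$. Lemma 2 gives $\Pr(\mathcal E)\le(16u_1)^{N/12}$. By (12) and $16u_1\le1/e$,
$$\Omega\sqrt{\Pr(\mathcal E)}\le(16u_1)^{N/40}\le\frac{16N^2e^{1-N/40}}{A_1tN}\lesssim(A_1tN)^{-\gamma}.$$
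Cauchy–Schwarz now gives $B_\sigma\lesssim_pA_1^{-\gamma}\beta\sigma$. The hidden constant is independent of $A_1$ and $A_2$, so we can choose $A_1$ to make $B_\sigma\le\delta\beta\sigma$.

**Step 4: the MSE.** Since $c_0=1$,
$$N_1(\hat\mu-\mu)=\Big[\sum_{r\ge2}\tilde V_{(r)}-N_1(\mu-R_0)\Big]+\mathrm{clip}_a\tilde V_{(1)}-\sum_{k=1}^Dc_k\phi_a(\tilde V_{(k+1)}).$$
By Lemma 3, its conditional $L_2$ norm is at most $(4+2\Omega)sN_1^{1/p}+(N_1s^pa^{2-p})^{1/2}$. Averaging over $R_0$ gives
$$Q_\sigma/\sigma^2\lesssim\Omega^2N^{-2\gamma}+\rho^{2-p}A_1^\nu D^{-2\nu}S .$$
Here $N^{-2\gamma}\le S$ and $D\ge D_*/(4A_2)$. Finally, (12) and $D_*\le\log(e\rho)$ give $\Omega^2\lesssim_p\Lambda$. □

## C THE EXACT CONSTANT

Throughout this appendix, $N$ and $\rho$ are fixed and $t\to\infty$.

### C.1 Proof of Theorem 3

**Lower bound.** It suffices to consider estimators that meet the bias constraints and have $Q_1=O(S)$. Use the laws of Appendix A.1 with $a^{p-1}=\nu/\beta$. Choose the sign of $\mathbf e$ so that $\psi(0)\le0$.

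Let $u_\sigma$ solve $a^p(u+u^p)=\sigma^p$. Then $P_{u_\sigma}\in\mathcal P_\sigma$ and $u_\sigma\sim(\sigma/a)^p$. The bias constraint at scale one gives
$$\frac{\psi(u_1)-\psi(0)}{u_1}\ge1-\frac\beta{au_1}=2\gamma-o(1).$$
Lemma 1 at $u_1$, with $D=1$, gives $\tau^2\le8eN^2Q_1/a^2=O(1/t)$. Thus $\psi'$ varies by $o(1)$ on $[0,u_1]$, and $\psi'(u_{1/\rho})\ge2\gamma-o(1)$. The first part of Lemma 1 yields
$$\rho^2Q_{1/\rho}\ge(1-o(1))(2\gamma)^2\rho^{2-p}a^{2-p}/N=(1-o(1))\,c_p^\star\rho^{2-p}S .$$

**Upper bound.** Let $R_0$ be the coordinatewise median of three samples and $\bar V$ the mean of all $N$. Put $\Xi=\bar V-R_0$ and $\hat\mu=R_0+\mathrm{pow}_\kappa(\Xi)$.

By Lemmas 2 and 3, $\Xi$ is the largest centered sample divided by $N$, plus a term of $L_2$ norm at most $6\sigma$. The former has $L_p$ norm at most $\sigma N^{-\gamma}$. For $\mathcal A=\{\|\Xi\|>x\}$, it follows that $\Pr(\mathcal A)\le(7/x)^p$ and
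$$\|\Xi\mathbf 1_{\mathcal A}\|_{L_p}\le\sigma N^{-\gamma}+6\sigma\Pr(\mathcal A)^{1/p-1/2}=(1+o(1))\sigma N^{-\gamma}\tag{14}$$
as $x\to\infty$, uniformly over all laws and scales considered.

Differentiation gives
$$k_p:=\sup_{r\ge1}\frac{r-r^{p/2}}{r^p}=\nu(2\gamma)^{2\gamma/\nu}.$$
Therefore
$$\|v-\mathrm{pow}_\kappa v\|\le k_p\kappa^{1-p}\|v\|^p\mathbf 1_{\{\|v\|>\kappa\}},\qquad \|\mathrm{pow}_\kappa v\|^2\le x^2+\kappa^{2-p}\|v\|^p\mathbf 1_{\{\|v\|>x\}} .$$
Apply (14) at the thresholds $\kappa$ and $x=\log\kappa$. Since $\bar V$ is unbiased and $\|R_0-\mu\|_{L_2}\le2$,
$$B_\sigma\le(1+o(1))k_p\sigma^p(N\kappa)^{1-p},\qquad Q_\sigma\le(1+o(1))\sigma^p(N\kappa)^{2-p}/N .$$
A radius with $(N\kappa)^{p-1}=(1+o(1))k_p/\beta$ meets all the bias constraints. Since $k_p^{\nu/\gamma}=c_p^\star$, the upper bound follows. □

### C.2 The constant of the clipped correction

Let $p=3/2$ and let $3$ divide $N$; discarding samples only increases the constant. By Theorem 1 and (2), the bias constraint forces $\kappa\to\infty$. Under $P_u$, the estimator $Z_\kappa$ is zero with no outlier and equals $\min\{\kappa,a/N\}\mathbf e$ with exactly one. Its norm never exceeds $a$.

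Taking $a=3N\kappa$ and $u=u_1$ gives $B_1\ge(1-o(1))\frac2{3\sqrt3}(N\kappa)^{-1/2}$. Taking $a=N\kappa$ and $u=u_{1/\rho}$ gives $\rho^2Q_{1/\rho}\ge(1-o(1))(\rho N\kappa)^{1/2}/N$. Since $S=1/(N\beta)$, the constraint $B_1\le\beta$ forces
$$\rho^2Q_{1/\rho}\ge(1-o(1))\tfrac2{3\sqrt3}\,\rho^{1/2}S.$$

## D FINITE-TIME CONVERGENCE

### D.1 Proof of (7)

Put $\Gamma=1/(1-\lambda)$ and $\alpha=L\eta H=1/(44\Gamma^2)$. For a matrix sequence, define the norm $[\![V]\!]^2=K^{-1}\sum_{k=0}^{K-1}\mathbb E\|V_k\|_n^2$. Let $\bar x_k$ be the common row average of $X_k$ and $\tilde X_k$, and set
$$y=[\![Y]\!],\qquad g=[\![\mathbf 1\nabla f(\bar x)^\top]\!],\qquad r=[\![Y-\mathbf 1\nabla f(\bar x)^\top]\!],$$
$$\Sigma=\sqrt{2/T}\,\|G(X_0)\|_n+\bar b+\sqrt{\bar q/H}.$$
All these quantities are finite, by smoothness and induction on $k$.

Write $G_k=G(\tilde X_k)$ and $Z_k=G_k+b_k+\xi_k$. The $\xi_k$ are martingale differences whose average second moment is at most $\bar q$. We repeatedly use the Schur test: a nonnegative matrix with row and column sums at most $c$ has operator norm at most $c$.

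**Step 1: model disagreement.** The matrix $\Phi_{k,j}=W_k\cdots W_j\Pi$ has norm at most $\lambda^{\lfloor(k-j+1)/H\rfloor}$, and $\sum_{i\ge0}\lambda^{\lfloor i/H\rfloor}=H\Gamma$. From (5),
$$\Pi\tilde X_k=-\eta\sum_{i<k}\Phi_{k-1,i+1}Y_i,\qquad\text{so}\qquad L[\![\Pi X]\!]\le L[\![\Pi\tilde X]\!]\le\alpha\Gamma y.\tag{15}$$

**Step 2: filter error.** The error $E_k=M_k-G_k$ satisfies
$$E_k=-(1-\theta)^kG_0+\theta\sum_{j=1}^k(1-\theta)^{k-j}(b_j+\xi_j)+\sum_{j<k}(1-\theta)^{k-j}(G_j-G_{j+1}).$$
The first two terms together have sequence norm at most $\Sigma$, using orthogonality for $\xi$. For the third,
$$\|G_j-G_{j+1}\|_n\le L\eta\|Y_j\|_n+2L\,\mathbf 1_{\{H\mid j\}}\|\Pi\tilde X_j\|_n .$$
The first part contributes at most $\alpha y$, because $\sum_{i\ge1}(1-\theta)^i=H$. By (15), the second part contributes at most $2L\eta\sum_i\mathcal K_{ki}\|Y_i\|_n$ at time $k$, where
$$\mathcal K_{ki}=\sum_{i<j<k,\ H\mid j}(1-\theta)^{k-j}\lambda^{\lfloor(j-1-i)/H\rfloor}.$$
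Since $(1-\theta)^H\le1/2$, the row sums of $\mathcal K$ are at most $2H\Gamma$. Its column sums are at most $H\Gamma$. Hence
$$[\![E]\!]\le\Sigma+5\alpha\Gamma y.$$

**Step 3: tracking.** We have $\Pi Y_k=\sum_{j=1}^k\Phi_{k,j}(M_j-M_{j-1})$ and $M_j-M_{j-1}=(b_j+\xi_j-E_j)/H$. The Schur test and orthogonality give
$$[\![\Pi Y]\!]\le\Gamma(\bar b+[\![E]\!])+\sqrt{\Gamma\bar q/H}\le\Gamma(\Sigma+[\![E]\!]).$$
Since $JY_k=JM_k$, smoothness yields
$$r\le[\![\Pi Y]\!]+[\![E]\!]+L[\![\Pi\tilde X]\!]\le3\Gamma\Sigma+11\alpha\Gamma^2y=3\Gamma\Sigma+y/4 .$$
Together with $y\le g+r$, this gives $r\le4\Gamma\Sigma+g/3$.

**Step 4: descent.** Let $\bar y_k$ be the row average of $Y_k$. Since $L\eta\le1$,
$$f(\bar x_{k+1})\le f(\bar x_k)-\tfrac\eta2\|\nabla f(\bar x_k)\|^2+\tfrac\eta2\|\bar y_k-\nabla f(\bar x_k)\|^2 .$$
Summation gives $g^2\le88\Gamma^2L\Delta_0/T+r^2$. Thus $g$, $r$, and $y$ are all $\lesssim\Gamma(\sqrt{L\Delta_0/T}+\Sigma)$. Finally, $\|\nabla f(\hat x)\|_{L_2}\le g+L[\![\Pi X]\!]$, and (15) proves (7). □

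### D.2 Bias and MSE of the running radius

Fix an agent and a round. Index its queries by $j=1,\dots,H$, and let $\mathbb E_j$ denote expectation given the pre-query history. Put $v_j=\|U_j-R_j\|$, so that $\kappa_1=0$ and $\kappa_{j+1}=\max\{\kappa_j,v_j\}$.

By (1), there is $s\lesssim_p\sigma N^{-\gamma}$ such that $\mathbb E_jv_j^p\le s^p$ and $R_j$ has conditional MSE at most $s^2$. Then $\mathbb E\kappa_{H+1}^p\le Hs^p$, and Jensen's inequality gives
$$\mathbb E\kappa_{H+1}^{2-p}\le s^{2-p}H^\nu .\tag{16}$$
Since $U_j$ is conditionally unbiased, the query's conditional bias has norm at most $\mathbb E_j(v_j-\kappa_j)_+$. Concavity of $x^{2-p}$ gives
$$(2-p)(v_j-\kappa_j)_+^2\le v_j^p\,(\kappa_{j+1}^{2-p}-\kappa_j^{2-p}).$$
Taking square roots and applying conditional Cauchy–Schwarz, we obtain
$$\big(\mathbb E_j(v_j-\kappa_j)_+\big)^2\le\frac{s^p}{2-p}\,\mathbb E_j(\kappa_{j+1}^{2-p}-\kappa_j^{2-p}).$$
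The right side telescopes in expectation. By (16), $\bar b^2\le s^2H^{-2\gamma}/(2-p)$.

Each query has MSE at most $2s^2+2s^p\mathbb E\kappa_j^{2-p}\le4s^2H^\nu$. Hence $\bar q/H\le4s^2H^{-2\gamma}$, which completes the proof of Theorem 4. □

## E THE OPTIMIZATION LOWER BOUND

### E.1 Response on quadratics

Put $r_j=1-(1-\theta)^j$. This sequence is nondecreasing and concave, and $\frac12\min\{1,j\theta\}\le r_j\le\min\{1,j\theta\}$. For $\alpha>0$, define
$$w_j=\alpha\Big(r_j-\sum_{i=1}^{j-1}r_{j-i}w_i\Big).\tag{17}$$
With $\omega=\alpha\theta$, generating functions give the equivalent recursion
$$w_0=0,\qquad w_1=\omega,\qquad w_{j+1}=(2-\theta-\omega)w_j-(1-\theta)w_{j-1}.$$

**Lemma 4.** *(a) If $\alpha jr_j\le1/4$, then $\sum_{i\le j}|w_i|\le1/3$. (b) If $K\ge3$ and $\alpha Kr_K\ge400$, then $\sum_{j\le K'}w_j^2\gtrsim\alpha r_K$, where $K'=\lfloor(K-1)/2\rfloor$.*

*Proof.* By (17), the sum $x$ in (a) satisfies $x\le(1+x)/4$, which proves (a). For (b), note that $K'\ge K/4$ and $r_{K'}\ge r_K/4$. There are three cases.

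(i) Suppose $\omega\ge1/100$. The recursion gives $w_j^2-w_{j+1}w_{j-1}=\omega^2(1-\theta)^{j-1}$. Summing over $j<K'$ and adding $w_1^2=\omega^2$ yields
$$3\sum_{j\le K'}w_j^2\ge\omega^2r_{K'}/\theta=\omega\alpha r_{K'}.$$

(ii) Suppose $\omega<1/100$ and $\alpha\ge100\theta$. Then $\theta,\omega\le\sqrt\omega/10$. The characteristic roots are $\sqrt{1-\theta}\,e^{\pm i\varphi}$, where $0<\varphi<\pi$ and
$$4(1-\theta)\sin^2\varphi=4\omega-(\theta+\omega)^2\in[3\omega,4\omega].$$
Hence $w_j=\omega(1-\theta)^{(j-1)/2}\sin(j\varphi)/\sin\varphi$ and $w_j^2\ge\omega(1-\theta)^j\sin^2(j\varphi)$.

Let $m=\min\{K',\lfloor1/\theta\rfloor\}$. Since $\omega K^2\ge400$, we have $m\ge5/\sqrt\omega$. Therefore
$$\sum_{j\le m}\sin^2(j\varphi)\ge\frac m2-\frac1{2\sin\varphi}\ge\frac m4.$$
Also $(1-\theta)^m\ge1/4$. The sum in (b) is thus at least $\omega m/16\gtrsim\alpha\min\{K\theta,1\}\ge\alpha r_K$.

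(iii) Suppose $\omega<1/100$ and $\alpha<100\theta$. Then $\alpha<1$, and $m=\lceil1/(4\alpha)\rceil\le K'$ because $\alpha K\ge400$. For $j\le m$, part (a) at $j-1$ and (17) give $w_j\ge\frac23\alpha r_j$. For $j\ge m/2$, we have $j\theta\ge1/800$, so $r_j\gtrsim1$. The sum in (b) is therefore $\gtrsim m\alpha^2\gtrsim\alpha$. □

### E.2 Proof of Theorem 5

**Lower bound.** Consider a configuration satisfying (8). Take $C_0$ large enough that $\varepsilon^2\le1/3200$. Give every agent the objective
$$f(x)=\tfrac\ell2\|x\|^2+\langle\mu,x\rangle,\qquad0<\ell\le L,$$
and independent samples $\ell x+V$, where the law of $V$ is a translate, with mean $\mu$, of some $P\in\mathcal P_\sigma$.

By equivariance, the estimator's bias $b$ and total variance $v$ do not depend on $\mu$. The row average of $Z_j$ is $\ell\bar x_j+\zeta_j$, where the $\zeta_j$ are i.i.d. with mean $\mu+b$ and total variance $v/n$. Averaging (5) over agents gives
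$$\bar x_k=-\eta\sum_{j=1}^{k-1}r_{k-j}(\ell\bar x_j+\zeta_j).$$
Thus $\nabla f(\bar x_k)=\mu-\sum_{j=1}^{k-1}w_{k-j}\zeta_j$, with $\alpha=\ell\eta$ in (17). Put $a_k=\sum_{j<k}w_j$. By convexity,
$$\mathbb E\|\nabla f(\hat x)\|^2\ge\frac1K\sum_{k=0}^{K-1}\Big(\|(1-a_k)\mu-a_kb\|^2+\frac vn\sum_{j<k}w_j^2\Big).\tag{18}$$

**Step 1: the method must move.** Take $\sigma=1$, no noise, $\ell=2\varepsilon^2L$, and $\mu=\pm2\varepsilon\mathbf e$. Both instances lie in $\mathcal I_1$. If $K\le2$ or $\ell\eta Kr_K\le1/4$, then $|a_k|\le1/3$ for all $k<K$. Averaging (18) over the two signs would give error at least $16\varepsilon^2/9$, contradicting (8). Hence
$$K\ge3,\qquad L\eta Kr_K>1/(8\varepsilon^2)\ge400.\tag{19}$$

**Step 2: the bias must be small.** Take any $\sigma\in[1/\rho,1]$ and $P\in\mathcal P_\sigma$, and let $\ell=L$. The instance lies in $\mathcal I_\sigma$ whenever $\|\mu\|^2\le2\sigma^2$.

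If $\|b\|^2>2\sigma^2$, averaging (18) over $\mu=\pm\sqrt2\sigma\mathbf e$ gives error at least $\sigma^2$, since $(1-a_k)^2+a_k^2\ge1/2$. This contradicts (8). We may therefore take $\mu=-b$, and then (18) and (8) give $\|b\|\le\varepsilon\sigma$.

**Step 3: the variance must be small.** At least $K/3$ indices in (18) exceed $K'$. By Lemma 4(b) and (19),
$$\varepsilon^2\sigma^2\gtrsim\frac vn\,L\eta r_K\gtrsim\frac v{n\varepsilon^2K}.$$
The estimator is therefore feasible for $\mathcal Q_N(\varepsilon,\rho)$, and Theorem 1 gives
$$\varepsilon^2t\Lambda\lesssim_p\mathcal Q_N(\varepsilon,\rho)\lesssim\varepsilon^2+n\varepsilon^4K .$$
Since $t\Lambda\ge C_0$, the term $\varepsilon^2$ can be absorbed when $C_0$ is large. Using $tN=\varepsilon^{-1/\gamma}$, we conclude that $NK\gtrsim_p\Lambda\varepsilon^{-s_p}/n$.

**Upper bounds.** Apply Theorem 4 with $T$ a sufficiently large multiple of $(1-\lambda)^{-2}\varepsilon^{-2}$.

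For the memoryless rule, apply Theorem 2 conditionally at each query, with $\delta$ a sufficiently small multiple of $1-\lambda$. Then $\bar b\le\delta\varepsilon\sigma$ and $\bar q\lesssim_{p,\lambda}\varepsilon^2\sigma^2t\Lambda$. A period $H\asymp_{p,\lambda}t\Lambda$ therefore gives (8).

For the running radius, $(Nt)^{-2\gamma}=\varepsilon^2$, so a period $H\asymp_{p,\lambda}t$ suffices. Multiplying each period by $NT$ gives the stated sample counts. □
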